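# Sharp Limits on Flux Observation with Drifting Sensors in Non-Salient Permanent Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyrkin, Vedyakov, Ortega and Bobtsov proposed flux observers for currents and voltages measured with a constant bias. We determine how far this disturbance model can be relaxed for a non-salient permanent magnet synchronous motor with known parameters. The biases are replaced by arbitrary drifts with a known amplitude bound and bandwidth $\sigma>0$. The electrical speed is bounded, and its mean over long time windows is at least $\omega$. The worst-case error in the magnet flux can then be driven to zero if and only if $\sigma<\omega$. In that case the best convergence rate is exactly $-\frac{\omega}{\pi}\ln\sin\frac{\pi\sigma}{2\omega}$, and additional noise of size $\varepsilon$ leaves an optimal steady-state error $\varepsilon^{1-\sigma/\omega+o(1)}$. The lower bounds hold for every causal observer, even one that knows the mechanical model and the load. They are attained by an infinite-dimensional convex observer. If the rotor may stop briefly, no finite-dimensional, locally Lipschitz observer has a worst-case error tending to zero.

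## I. Introduction

Sensorless control of a permanent magnet synchronous motor (PMSM) obtains the rotor angle from the magnet flux, which is itself computed from currents and voltages. The computation involves an integration, so low-frequency sensor errors are especially harmful.

With exact measurements, the constant modulus of the magnet flux leads to gradient observers [2], which can be made global by a convexity argument [3]. Constant biases are treated in [1] by adding them to the unknowns of a linear regression; see also [4]. In the drives literature, recently surveyed in [5], generalized integrators cancel constant offsets and selected harmonics, and attenuate other disturbances.

These designs cancel only disturbances described by finitely many parameters. Real offsets wander, and we are not aware of a result that says how fast they may wander or what the wandering costs. We answer both questions for the non-salient PMSM, the first example of [1]. For bounded drifts of bandwidth $\sigma$, and a bounded speed with mean at least $\omega$ (Assumptions 1 and 2), we prove the following.

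- **C1.** Without further noise, the worst-case error can be made to converge to zero if and only if $\sigma<\omega$. The known bound on the drift amplitude may be arbitrarily large.
- **C2.** For $\sigma<\omega$ we find the logarithm of the minimax error at time $t$ and noise level $\varepsilon$, up to a factor $1+o(1)$, as $t\to\infty$ and $\varepsilon\to0$ in any manner. In particular, each electrical half turn reduces the noise-free error by the asymptotic factor $\sin(\pi\sigma/2\omega)$ at best, and the optimal noise exponent is $1-\sigma/\omega$.
- **C3.** If brief stops are admitted, finite-dimensional, locally Lipschitz observers, such as those of [1], cannot converge uniformly for any $\sigma>0$.

Several ingredients are classical. The link between constant modulus, winding and best uniform approximation is found in [6], [7]. We use Beurling's method of weak limits [8], and the construction of entire functions by discretizing a phase, as in [9]. Our worst-case drifts are superoscillations, whose exponential cost is well known [10].

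The two limiting constants in C2 also occur in *linear* prediction from samples spaced by $\pi/\omega$. The first appears in [11], [12], and the second follows from the Szegő–Kolmogorov formula [13]. See [14], [15] for more recent sharp results on linear recovery. Those results do not cover our problem, since no value of the drift is measured: it is added to an unknown frequency-modulated signal whose spectrum may overlap its own. We show that a turning rotor nevertheless yields the same two constants as two drift samples per turn, and that true solutions of the motor equations prevent anything better.

Section II states the problem, and Section III introduces the error exponent and the technical lemmas. The main results are proved in Section IV and evaluated in two regimes in Section V. Section VI lists open questions.

**Notation.** Two-phase quantities are complex numbers, $j^2=-1$, $p:=d/dt$, and $\|\cdot\|$ is the supremum norm on the real line. The open upper half-plane is $\mathbb H$. We write $\mathcal B_\sigma$ for the entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$, that is, the bounded signals with spectrum in $[-\sigma,\sigma]$. For $f\in\mathcal B_\sigma$ one has [16]
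$$|f(z)|\le\|f\|e^{\sigma|\operatorname{Im}z|},\qquad \dot f\in\mathcal B_\sigma,\qquad \|\dot f\|\le\sigma\|f\|.$$

## II. Problem Formulation

### A. The motor and its sensors

The non-salient PMSM is described by
$$\dot\lambda=-Ri+u,\qquad \lambda=Li+x,\qquad x=\lambda_me^{j\theta},$$
$$J\ddot\theta+b\dot\theta=k\operatorname{Im}(ie^{-j\theta})-\tau_L. \tag{1}$$
Here $\theta$ is the electrical angle, $x$ the magnet flux and $\tau_L$ a constant load, with $L,\lambda_m,J,k>0$ and $R,b\ge0$. The measurements are
$$u_m=u+\delta_u+n_u,\qquad i_m=i+\delta_i+n_i.$$
We fix constants $\sigma,M>0$, $\bar\omega>\omega>0$ and $\Theta\ge0$, and let $\varepsilon\in[0,1)$.

**Assumption 1.** The drifts $\delta_u,\delta_i$ belong to $\mathcal B_\sigma$ and have norm at most $M$. The noises $n_u,n_i$ are continuous and bounded by $\varepsilon$.

**Assumption 2.** The signals $u,i,\theta$ are smooth, $u$ and $i$ are bounded, and for all times $s,t$,
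$$\omega|t-s|-\Theta\le|\theta(t)-\theta(s)|\le\bar\omega|t-s|. \tag{2}$$

When $\Theta>0$ the rotor may briefly stop or reverse.

### B. The minimax observation problem

A *scenario* is a solution of (1) on $[0,\infty)$, together with drifts and noises, satisfying both assumptions. An *observer* is any rule that assigns an estimate $\hat x(t)$ to the measurements on $[0,t]$. It may use every constant introduced above. With $\tilde x:=\hat x-x$, we seek
$$\mathcal E(t,\varepsilon):=\inf_{\text{observers}}\ \sup_{\text{scenarios}}|\tilde x(t)|.$$
We write $N:=\ln(1/\varepsilon)$, with $N=\infty$ if $\varepsilon=0$.

### C. Motivation for the drift scenario

The disturbance model of [1] corresponds to $\sigma=\varepsilon=0$. For $\sigma>0$, separating frequencies does not solve the problem, even if the speed always exceeds $\sigma$. Indeed, a small ripple $\theta=\omega_1t+a\sin\nu t$ gives $x$ a spectral line at $\omega_1-\nu$, which can lie anywhere in the drift band.

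**Remark 1.** We estimate $x$ because it carries the rotor angle. The stator flux estimate $\hat x+Li_m$ has error $\tilde x+L(\delta_i+n_i)$.

## III. Error Exponent and Main Technical Lemmas

Throughout this section $0<\sigma<\omega$.

### A. Definition of the exponent

Put $\alpha:=\pi\sigma/\omega$ and $\mu_0:=(1+\cos\alpha)/4$. For $0\le\mu\le\mu_0$, let
$$X_\mu(q):=\frac{2q}{1+\sqrt{1+4\mu q}},$$
the root of $\xi(1+\mu\xi)=q$ nearest to zero. Define
$$A(\mu):=\frac\omega\pi\int_0^\infty X_\mu\Big(\frac1{\cosh v-\cos\alpha}\Big)dv,$$
$$B(\mu):=A(\mu)+\frac\omega\pi\int_0^\infty\Big|X_\mu\Big(\frac{-1}{\cosh v+\cos\alpha}\Big)\Big|dv.$$
The error exponent is
$$\Gamma(t,N):=\sup_{0<\mu\le\mu_0}A(\mu)\min\Big\{\mu t,\frac N{B(\mu)}\Big\}. \tag{3}$$

**Remark 2.** Since $|X_\mu(q)|\le2|q|$, dominated convergence shows that the positive functions $A,B$ are continuous in $(\sigma,\omega,\mu/\mu_0)$, including at $\mu=0$. Two consequences hold uniformly in $(t,N)$. A small change of $(\sigma,\omega)$ multiplies $\Gamma$ by a factor close to one. The same is true if $\mu$ in (3) is restricted to a fine finite grid, as one sees by rounding $\mu$ upwards.

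### B. A comparison function

For $z\in\mathbb H$, define with the principal branch
$$W(z):=\cos\alpha+\frac1{z(1+\mu z)},\qquad G(z):=\frac\omega\pi\arccos W(z).$$
Let $F$ be a primitive of $-jG$, and put $U(\xi+jy):=\operatorname{Re}F(\xi+jy)-\sigma y$. Then $U$ is harmonic, and
$$U_\xi=\operatorname{Im}G,\qquad U_y=\operatorname{Re}G-\sigma. \tag{4}$$
Let $I:=(-1/\mu,0)$, a half-line when $\mu=0$, and let $I_0:=\{\xi\in I:W(\xi)>-1\}$. The set $I_0$ is an open interval with closure in $I$, and it is empty when $\mu=\mu_0$.

**Lemma 1.** For $0\le\mu\le\mu_0$, the additive constant in $F$ can be chosen so that the following hold.

(a) $G$ is analytic in $\mathbb H$, with $0<\operatorname{Re}G<\omega$. It extends continuously to infinity, where it equals $\sigma$, and to every real point except the endpoints of $I$.

(b) $F$ is continuous on $\overline{\mathbb H}$ and $-B\le U\le0$. The function $V:=U|_{\mathbb R}$ satisfies $V(0)=-A$ and has compact support if $\mu>0$. Moreover, $U(\cdot+jy)\to V$ uniformly as $y\downarrow0$.

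(c) $V=-B$ on $I_0$, and $\operatorname{Re}G=\omega$ on $I\setminus I_0$. At real points outside $\bar I$ where $V<0$, we have $\operatorname{Re}G=0$. On $\mathbb R$, $\operatorname{Re}G$ is positive outside at most two bounded intervals.

The proof is a computation, given in Appendix A.

### C. Band-limited signals that follow the rotor

A band-limited signal cannot stay forever in a half-plane that rotates faster than its bandwidth.

**Lemma 2.** Let $g\in\mathcal B_\tau$ with $0\le\tau<\omega$, and let $\theta$ satisfy (2) on $\mathbb R$. If $\operatorname{Re}(ge^{-j\theta})\le0$ on $\mathbb R$, then $g=0$.

*Proof.* Suppose $g\neq0$. After translating time and rotating the plane, we may assume $g(0)>0$. Let $g_1\in\mathcal B_\tau$ be the entire extension of $\operatorname{Re}g$.

On $[-\rho,\rho]$ the angle passes, in order, through $m\ge(2\omega\rho-\Theta)/\pi-1$ consecutive multiples of $\pi$. At these instants $g_1$ is alternately nonpositive and nonnegative. It therefore has at least $m-1$ zeros in $[-\rho,\rho]$, counted with multiplicity. To see this, add a small polynomial that makes the alternation strict, and apply Hurwitz's theorem.

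The number of zeros in $|z|\le\rho$ thus satisfies $n(\rho)\ge2\omega\rho/\pi-O(1)$. Jensen's formula gives $\int_0^\rho n(s)s^{-1}ds\le2\tau\rho/\pi+O(1)$. This contradicts $\tau<\omega$. □

The next two lemmas show that $V$ describes how large such a signal can be when it follows the rotor for a limited time. They are proved in Appendices B and C.

**Lemma 3.** Let $0<\mu\le\mu_0$, $0<\eta<\sigma$, $\kappa>0$ and $\Lambda_n\to\infty$. Let $f_n\in\mathcal B_{\sigma-\eta}$ tend to zero at $\pm\infty$, with $\|f_n\|\le1$. Suppose that, on the interval $\Lambda_n[-1/\mu-\kappa,\kappa]$, some $\theta_n$ satisfies (2) and
$$\operatorname{Re}(f_ne^{-j\theta_n})\le e^{-B\Lambda_n}.$$
Then $\ln|f_n(\Lambda_n\xi)|\le\Lambda_n(V(\xi)+o(1))$, uniformly in $\xi\in\mathbb R$.

**Lemma 4.** Let $0\le\mu\le\mu_0$. For every large $\Lambda$ there is $d\in\mathcal B_\sigma$, without real zeros, such that the following hold uniformly in $t\in\mathbb R$ as $\Lambda\to\infty$.

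(a) $\ln|d(t)|\le\Lambda V(t/\Lambda)+o(\Lambda)$, with equality for $|t|\le\Lambda$.

(b) $\dot d/d=j\,\overline{G((t+j\sqrt\Lambda)/\Lambda)}+o(1)$, and the first two derivatives of $\dot d/d$ are $o(1)$.

## IV. Limits of Robust Flux Observation

### A. A convex flux observer

Consider the measurable signal
$$Y(t):=\int_0^t(u_m-Ri_m)\,ds-Li_m(t).$$
Fix a Schwartz function $\phi$ with integral one and spectrum in $[-\sigma,\sigma]$. Extend $n_0:=n_u-Rn_i$ by zero to negative times. Then $\phi*n_0\in\mathcal B_\sigma$. The remainder $n_0-\phi*n_0$ has the bounded primitive $\Phi*n_0$, where $\Phi(t):=1_{t>0}-\int_{-\infty}^t\phi$ is integrable. Hence (1) gives
$$Y=x+d+w,\qquad d\in\mathcal D,\qquad |w|\le c_1\varepsilon,$$
where $c_1$ does not depend on the scenario and
$$\mathcal D:=\{g:\ \dot g\in\mathcal B_\sigma,\ \|\dot g\|\le M_1\},\qquad M_1:=(1+R+\sigma L)M+(1+R)\|\phi\|_{L^1}.$$
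The observer is
$$\hat d_t\in\operatorname*{argmin}_{g\in\mathcal D}\ \max_{0\le s\le t}|Y(s)-g(s)|,\qquad \hat x(t):=Y(t)-\hat d_t(t). \tag{5}$$
This is a convex problem, and a minimizer exists by Montel's theorem. It does not use $\lambda_m$, $\omega$, $\varepsilon$ or the mechanical model.

**Proposition 1.** Let $\sigma<\omega$. As $\min\{t,N\}\to\infty$, the observer (5) satisfies, uniformly over all scenarios,
$$|\tilde x(t)|\le e^{-(1-o(1))\Gamma(t,N)}.$$

*Proof.* Put $\tilde d:=d-\hat d_t$, so that $\tilde x(t)=\tilde d(t)+w(t)$. Since $d$ is feasible in (5), we have $|x+\tilde d|\le\lambda_m+2c_1\varepsilon$ on $[0,t]$. On that interval it follows that
$$\operatorname{Re}(\tilde de^{-j\theta})\le2c_1\varepsilon,\qquad |\tilde d|\le2\lambda_m+2c_1. \tag{6}$$
Also, $|\tilde d(t+z)|\le|\tilde d(t)|+2M_1|z|e^{\sigma|\operatorname{Im}z|}$.

Fix $\eta>0$ with $\sigma+2\eta<\omega$, and set
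$$f(z):=c_2\,\tilde d(z)\left(\frac{\sin(\eta(z-t)/2)}{\eta(z-t)/2}\right)^2.$$
For a suitable $c_2>0$, independent of $t$, $\varepsilon$ and the scenario, we have $f\in\mathcal B_{\sigma+\eta}$ and $\|f\|\le1$, and $f$ tends to zero at $\pm\infty$. On $\mathbb R$ the last factor lies in $[0,1]$. Thus (6) gives $\operatorname{Re}(fe^{-j\theta})\le2c_1c_2\varepsilon$ on $[0,t]$.

Build the objects of Section III with $\sigma+2\eta$ in place of $\sigma$. Fix $\mu\in(0,\mu_0]$ and $\kappa>0$, and put
$$\Lambda:=\frac{\min\{\mu t,N/B\}}{1+2\kappa}.$$
Since $\mu<1$, we have $\Lambda(1/\mu+2\kappa)\le t$. For small $\varepsilon$ we also have $2c_1c_2\varepsilon\le e^{-B\Lambda}$. Shift time so that $t$ becomes $\kappa\Lambda$. Along any sequence of scenarios with $\min\{t,N\}\to\infty$, Lemma 3 now gives
$$|\tilde x(t)|\le c_1\varepsilon+e^{\Lambda(V(\kappa)+o(1))}.$$
The first term can be absorbed in the second because $V\ge-B$. Letting $\kappa\to0$ yields
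$$\ln|\tilde x(t)|\le-(1-o(1))A\min\{\mu t,N/B\}.$$
By Remark 2 we may take the supremum over $\mu$ and then let $\eta\to0$. □

### B. A lower bound for all observers

**Proposition 2.**

(i) If $\sigma\ge\omega$, then $\mathcal E(t,\varepsilon)\ge\min\{\lambda_m,M/\omega\}$ for all $t$ and $\varepsilon$.

(ii) If $\sigma<\omega$, then, as $\min\{t,N\}\to\infty$,
$$\mathcal E(t,\varepsilon)\ge e^{-(1+o(1))\Gamma(t,N)}.$$
This bound remains true if $(\dot\theta,ie^{-j\theta})$ is required to stay in any prescribed neighborhood of the steady state $(\omega,\,j(b\omega+\tau_L)/k)$.

*Proof.* We construct two scenarios with the same measurements. In one of them the error is at least half the distance between the two fluxes.

*Step 1: pairs of motor trajectories.* Take a constant $\omega'>0$, a function $d\in\mathcal B_\sigma$, and smooth real functions $\gamma,r$ with $0<r<1$. Put
$$h:=\arcsin r,\qquad \theta_\pm:=\gamma\pm h,\qquad D:=\tfrac12(x_+-x_-)=j\lambda_mre^{j\gamma}.$$
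Introduce the differential operators
$$P_i:=\frac{J(p-j\omega')^2+b(p-j\omega')}{k\lambda_m},\qquad P_u:=p+(Lp+R)P_i.$$
Write $P_iD=(\Delta_1+j\Delta_2)e^{j\gamma}$ with $\Delta_1,\Delta_2$ real. Define $i_\pm:=(i_1+ji_2)e^{j\gamma}\pm P_iD$, where
$$i_1:=\frac{k\Delta_2\cos h-J\ddot h-b\dot h}{k\sin h},\qquad i_2:=\frac{J\ddot\gamma+b\dot\gamma+\tau_L+k\Delta_1\sin h}{k\cos h}. \tag{7}$$
We have
$$\operatorname{Im}(i_\pm e^{-j\theta_\pm})=(i_2\cos h-\Delta_1\sin h)\pm(\Delta_2\cos h-i_1\sin h).$$
Hence both trajectories solve (1), with the same parameters and load, for $u_\pm:=(Lp+R)i_\pm+\dot x_\pm$.

They satisfy $i_+-i_-=2P_iD$ and $u_+-u_-=2P_uD$. Their measurements therefore coincide if
$$\delta_i^\pm=\mp P_id,\quad \delta_u^\pm=\mp P_ud,\quad n_i^\pm=\mp P_i(D-d),\quad n_u^\pm=\mp P_u(D-d). \tag{8}$$
These drifts lie in $\mathcal B_\sigma$ and have norm $O(\|d\|)$.

For (i), take $\omega'=\omega$, $\gamma=\omega t$, $r$ constant and $d=D$. Then $P_id=0$, there is no noise, and $\|\delta_u^\pm\|=\omega\lambda_mr$. Every value $|D|=\lambda_mr<\min\{\lambda_m,M/\omega\}$ is admissible, which proves (i).

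*Step 2: choice of the pair for (ii).* Fix $\omega'\in(\omega,\bar\omega)$, and build the objects of Section III with $\omega'$ in place of $\omega$. Fix $\mu\in[0,\mu_0]$. Choose $\kappa\in(0,1)$ so small that the interior of
$$Q:=\Lambda[-1/\mu+\kappa,-\kappa]$$
contains $\Lambda\bar I_0$. When $\mu=0$, $Q$ is a half-line.

Let $d$ be $e^{-\kappa\Lambda}$ times the function of Lemma 4. As $\Lambda\to\infty$,
$$\|d\|\to0,\qquad |d|=o(e^{-B\Lambda})\ \text{on }\Lambda I_0,\qquad |d(-\kappa\Lambda)|=e^{\Lambda(V(-\kappa)-\kappa+o(1))}. \tag{9}$$
Take $r:=|d|/\lambda_m$. By Lemmas 1(a) and 4(b), the first three derivatives of $r$ and of $d$ are $O(r)$ on $Q$.

Next we choose $\gamma$ on $Q$ so that
$$D=d\ \text{outside }\Lambda I_0,\qquad \dot\gamma-\omega',\ \ddot\gamma,\ \dddot\gamma=o(1). \tag{10}$$
To do so, let $\zeta$ be a smooth cutoff with bounded derivatives, equal to one outside $\Lambda I_0$ and to zero at depth at least one inside it. Set
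$$\dot\gamma=\omega'+\zeta\,\big(\operatorname{Im}(\dot d/d)-\omega'\big)+\beta.$$
On $Q$, the middle term and its first two derivatives are $o(1)$, by Lemmas 1(a), 1(c) and 4(b). Choose the integration constant so that $D=d$ at the right end of $Q$. If $0<\mu<\mu_0$, let $\beta$ be a smooth bump of height $O(1/\Lambda)$, spread over $\Lambda I_0$, that matches the phase modulo $2\pi$ on the left of $\Lambda I_0$. Otherwise let $\beta=0$. This gives (10).

By (8)–(10), the drifts are smaller than $M$ for large $\Lambda$. The noises are $o(e^{-B\Lambda})$, and they vanish outside $\Lambda I_0$. Direct differentiation gives
$$k\Delta_2=J\ddot r+b\dot r-J(\dot\gamma-\omega')^2r,\qquad J\ddot h+b\dot h=J\ddot r+b\dot r+O(r^3).$$
Thus (7) yields $i_1=o(1)$ and $i_2=(b\omega'+\tau_L)/k+o(1)$. In addition, $P_iD=o(1)$ and $\dot\theta_\pm=\omega'+o(1)$. So (2) holds, and both trajectories stay in the prescribed neighborhood when $\omega'$ is close to $\omega$.

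Suppose $Q$ has length at least $t$. Shift time so that its right endpoint becomes $t$. After that instant, continue each trajectory separately and without noise: bring $\ddot\theta$ and $\operatorname{Re}(ie^{-j\theta})$ smoothly to zero within unit time, keeping them $o(1)$, and let (1) determine the remaining signals. We obtain two scenarios, provided that $e^{-B\Lambda}\le\varepsilon$ or $I_0$ is empty. Under these conditions
$$\mathcal E(t,\varepsilon)\ge e^{\Lambda(V(-\kappa)-\kappa+o(1))}. \tag{11}$$

*Step 3: choice of $\mu$ and $\Lambda$.* It suffices to treat sequences along which $N/t\to\varrho\in[0,\infty]$. Fix $\eta>0$.

- If $\varrho\ge\mu_0B(\mu_0)$, take $\mu=\mu_0$ and $\Lambda=(1+\eta)\mu_0t$. Then $I_0$ is empty.
- Otherwise, continuity provides $\mu\in[0,\mu_0)$ with $\mu B(\mu)=\varrho$. Take $\Lambda=(1+\eta)N/B(\mu)$. Then $e^{-B\Lambda}\le\varepsilon$.

For small $\kappa$, the length of $Q$ eventually exceeds $t$ in both cases. Moreover,
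$$A(\mu)\Lambda\le(1+\eta+o(1))\Gamma(t,N).$$
For $\mu>0$ this is immediate from (3). For $\mu=0$ it follows by using an arbitrarily small fixed positive parameter in (3).

Insert this estimate in (11), and let $\kappa\to0$ and then $\eta\to0$. Finally let $\omega'\downarrow\omega$, using Remark 2. □

### C. Finite-dimensional observers

The problem posed in [1] asks for a finite-dimensional observer. We allow it to be time-varying:
$$\dot\chi=\mathcal G(t,\chi,i_m,u_m),\qquad \hat x=\mathcal H(t,\chi,i_m,u_m),\qquad \chi\in\mathbb R^{n_\chi}. \tag{12}$$
Here $\chi(0)$ is fixed, $\mathcal G$ is locally Lipschitz, and solutions are assumed to exist for all time in every scenario.

**Proposition 3.** Let $\Theta>0$, $\sigma>0$ and $\ell:=\Theta/(4\omega)$. For each $n_\chi$ there is $c>0$ with the following property. For every observer (12) and every $T\ge\ell$, some noise-free scenario has
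$$\max_{T\le t\le T+\ell}|\tilde x(t)|\ge c.$$

*Proof.* All functions chosen below are translates by $T$ of fixed functions. Put $\omega_1:=(\omega+\bar\omega)/2$. Choose a smooth $\theta_0$ with $0\le\dot\theta_0\le\omega_1$, equal to zero on $[T,T+\ell]$, and with speed $\omega_1$ outside $[T-\ell,T+2\ell]$. Let $\zeta$ be a smooth cutoff supported in the latter interval and equal to one on the former.

Let $g$ range over a small sphere, centered at zero, in an $(n_\chi+1)$-dimensional space of real-valued functions in $\mathcal B_\sigma$. Put $h:=\arcsin g$ and $\theta:=\theta_0+\zeta h$. For a small radius, $|\dot\theta|\le\bar\omega$ and $3\ell\omega+2\|h\|\le\Theta$, so (2) holds. Define
$$\Delta:=\frac{J\ddot g+b\dot g}k,\qquad i^*:=-\frac{g\Delta}{\cos h}-\frac{J\dot g^2}{k\cos^3h}+\frac{j\tau_L}{k\cos h}+j\Delta.$$
Substitution shows that $k\operatorname{Im}(i^*e^{-jh})=J\ddot h+b\dot h+\tau_L$.

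Set $\operatorname{Re}(ie^{-j\theta}):=\zeta\operatorname{Re}(i^*e^{-jh})$, and let (1) determine $\operatorname{Im}(ie^{-j\theta})$ and $u$. Then $i=i^*$ on $[T,T+\ell]$. On this interval, the parts of $i$ and $u$ that are odd in $g$ are
$$j\Delta\qquad\text{and}\qquad j(L\dot\Delta+R\Delta+\lambda_m\dot g).$$
Both expressions define small functions in $\mathcal B_\sigma$, and we take their negatives as the drifts. The measurements on $[T,T+\ell]$ are then even in $g$.

The state $\chi(T)$ depends continuously on $g$. By the Borsuk–Ulam theorem it takes the same value at some pair $g,-g$. The two estimates therefore agree on $[T,T+\ell]$, whereas the two fluxes differ by $2j\lambda_mg$. We may take
$$c:=\lambda_m\min_g\max_{[T,T+\ell]}|g|,$$
which is positive by analyticity and compactness, and does not depend on $T$. □

## V. Two Limiting Regimes

**Corollary 1.** Under Assumptions 1 and 2 with $0<\sigma<\omega$,
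$$\ln\mathcal E(t,\varepsilon)=-(1+o(1))\,\Gamma(t,N)\qquad\text{as }\min\{t,N\}\to\infty.$$
In particular, with $\mathcal E_\infty(\varepsilon):=\limsup_{t\to\infty}\mathcal E(t,\varepsilon)$,
$$\lim_{t\to\infty}\frac{\ln\mathcal E(t,0)}t=\frac\omega\pi\ln\sin\frac{\pi\sigma}{2\omega},\qquad \lim_{\varepsilon\downarrow0}\frac{\ln\mathcal E_\infty(\varepsilon)}{\ln\varepsilon}=1-\frac\sigma\omega.$$

*Proof.* The first statement combines Propositions 1 and 2.

For $q>0$, the function $\mu X_\mu(q)=(\sqrt{1+4\mu q}-1)/2$ increases with $\mu$. Hence $\Gamma(t,\infty)=t\mu_0A(\mu_0)$. Substituting $v=2s$ gives
$$\mu_0A(\mu_0)=\frac\omega\pi\int_0^\infty\left(\frac{\cosh s}{\sqrt{\sinh^2s+\sin^2(\alpha/2)}}-1\right)ds=-\frac\omega\pi\ln\sin\frac\alpha2,$$
since a primitive of the integrand is $\operatorname{arsinh}(\sinh s/\sin(\alpha/2))-s$.

Next, $A$ decreases with $\mu$ and $B-A$ increases. Hence $\Gamma(t,N)\to NA(0)/B(0)$ as $t\to\infty$. The integral $\int_0^\infty(\cosh v+\cos\alpha)^{-1}dv=\alpha/\sin\alpha$ gives
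$$A(0)=\frac{\omega-\sigma}{\sin\alpha},\qquad B(0)=\frac{\omega}{\sin\alpha}.\qquad\square$$

The table evaluates the two limits.

| $\sigma/\omega$ | Best error factor per electrical turn | Best steady-state error |
|---|---|---|
| 0.1 | 0.024 | $\varepsilon^{0.9+o(1)}$ |
| 0.5 | 0.500 | $\varepsilon^{0.5+o(1)}$ |
| 0.9 | 0.976 | $\varepsilon^{0.1+o(1)}$ |

**Remark 3.** For any $\sigma,M>0$, however small, no observer satisfies an estimate $|\tilde x(t)|\le\beta(t)+c\,\varepsilon$ with $\beta(t)\to0$ for all noise levels and all scenarios. By Proposition 2(ii), knowing the mechanics and operating close to a steady state do not restore such a linear gain.

**Remark 4.** The loss of exponent is due to causality. In the proof of Proposition 1, take $\mu=\mu_0$ and center the multiplier at $\xi=-1/(2\mu_0)$, where $V=-B$. Once $t$ exceeds a constant multiple of $N$, the same argument shows that $Y-\hat d_t$ estimates $x$ to accuracy $\varepsilon^{1-o(1)}$ at a delay of order $N$.

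## VI. Conclusions and Future Work

For the non-salient PMSM, the constant biases of [1] can be replaced by bounded drifts of any bandwidth below the mean electrical speed, and this range cannot be enlarged. The price is a finite convergence rate and a noise exponent below one, both of which we have determined exactly. When brief stops are admitted, uniform convergence also requires leaving the class (12). All these statements concern the worst case, and individual scenarios may be easier.

The following questions remain open.

- The subexponential factors in $\mathcal E$ are not determined.
- The best dependence on $n_\chi$ of the error floor in Proposition 3 is unknown, as is the best way to approximate (5) recursively.
- Our argument uses the rotating normal of the circle $|x|=\lambda_m$. The quadratic constraint of the magnetic levitation example in [1] is indefinite, and its drift threshold remains to be found.

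## Appendix

### A. Proof of Lemma 1

For $z=\xi+jy\in\mathbb H$ we have $\operatorname{Im}(z+\mu z^2)=y(1+2\mu\xi)$. So $\operatorname{Im}W<0$ to the right of the line $\xi=-1/(2\mu)$, and $\operatorname{Im}W>0$ to its left. For $\mu=0$, all of $\mathbb H$ counts as lying to the right. On the line itself,
$$W\in(\cos\alpha-4\mu,\cos\alpha)\subset(-1,1).$$
Thus $W$ avoids the cuts of the arccosine, and it approaches each boundary value with $|W|>1$ from one side only. This proves (a).

The singularities of $G$ are logarithmic, so $F$ is continuous on $\overline{\mathbb H}$. At infinity $G=\sigma+c/z+O(z^{-2})$ with $c$ real. Hence $U=c\arg z+O(1)$ is bounded.

Put $\xi_+:=X_\mu(1/(1-\cos\alpha))$ and $\xi_-:=X_\mu(-1/(1+\cos\alpha))$. For real $\xi>-1/(2\mu)$,
$$G=\frac{j\omega}\pi\operatorname{arcosh}W\ \text{ on }(0,\xi_+),\qquad G=\omega+\frac{j\omega}\pi\operatorname{arcosh}|W|\ \text{ on }(\xi_-,0),$$
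and $G\in(0,\omega)$ outside $[\xi_-,\xi_+]$. Normalize $V=0$ on $[\xi_+,\infty)$.

Integrate $V'=\operatorname{Im}G$ by level sets. For $v>0$, the part of $(0,\xi_+)$ where $W>\cosh v$ has length $X_\mu(1/(\cosh v-\cos\alpha))$. Hence $V(0)=-A$. In the same way, $V(\xi_-)=-B$.

For $\mu>0$, the identity $W(-1/\mu-\bar z)=\overline{W(z)}$ makes $V$ and $\operatorname{Re}G$ symmetric about $-1/(2\mu)$. This proves (c) and the claims about $V$. Finally, $U$ is the Poisson integral of the uniformly continuous function $V$, whose values lie in $[-B,0]$. This completes (b). □

### B. Proof of Lemma 3

Write $\Lambda=\Lambda_n$. Suppose that, for some $c>0$ and along a subsequence,
$$\sup_\xi\big[\Lambda^{-1}\ln|f_n(\Lambda\xi)|-V(\xi)\big]\ge3c.$$
The sets $K:=\{V\le-c\}$ and $K_0:=K\setminus(-1/\mu-\kappa,\kappa)$ are compact. By Lemma 1, $\operatorname{Re}G=0$ on $K_0$, and we can fix $y_0>0$ such that
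$$|U(\xi+jy_0)-V(\xi)|\le c\ \text{ on }\mathbb R,\qquad \operatorname{Re}G(\xi+jy_0)<\eta\ \text{ on }K_0.$$

Let $\xi_n$ maximize $|f_n(\Lambda\xi)|e^{-\Lambda U(\xi+jy_0)}$ over $\mathbb R$. The maximum exists because $f_n$ vanishes at infinity, and it is at least $e^{2c\Lambda}$. Therefore
$$1\ge|f_n(\Lambda\xi_n)|\ge e^{\Lambda(V(\xi_n)+c)}\ge e^{(c-B)\Lambda}. \tag{13}$$
In particular $\xi_n\in K$, and we may assume $\xi_n\to\xi_*\in K$.

The function
$$\ln|f_n(\Lambda z)|-(\sigma-\eta)\Lambda\operatorname{Im}z-\Lambda U(z+jy_0)$$
is subharmonic and bounded above in $\mathbb H$. By the Phragmén–Lindelöf principle it does not exceed its value at $\xi_n$. The same holds with $f_n(\Lambda\bar z)$ in place of $f_n(\Lambda z)$. Hence $g_n(z):=f_n(\Lambda\xi_n+z)/|f_n(\Lambda\xi_n)|$ satisfies
$$\ln|g_n(s+jy)|\le(\sigma-\eta)|y|+\Lambda\Big[U\Big(\xi_n+jy_0+\frac{s+j|y|}\Lambda\Big)-U(\xi_n+jy_0)\Big].$$
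By (4), the right side converges locally uniformly to $as+\tau|y|$, where
$$a:=\operatorname{Im}G(\xi_*+jy_0),\qquad \tau:=\operatorname{Re}G(\xi_*+jy_0)-\eta<\omega.$$
By Montel's theorem, a subsequence of $e^{-az}g_n(z)$ converges to an entire function $g$ with
$$|g(0)|=1,\qquad |g(z)|\le e^{\tau|\operatorname{Im}z|}.$$
Liouville's theorem excludes $\tau<0$. Thus $\xi_*\notin K_0$, which means that $\xi_*\in(-1/\mu-\kappa,\kappa)$.

After translation by $\Lambda\xi_n$, the intervals in the hypothesis therefore exhaust $\mathbb R$. By the Arzelà–Ascoli theorem, a subsequence of the translated angles converges locally uniformly, after subtracting multiples of $2\pi$, to some $\theta$ satisfying (2). By (13), at every fixed $s$ and for large $n$,
$$\operatorname{Re}\big(g_n(s)e^{-j\theta_n(\Lambda\xi_n+s)}\big)\le e^{-c\Lambda}.$$
In the limit, $\operatorname{Re}(ge^{-j\theta})\le0$ on $\mathbb R$. Lemma 2 gives $g=0$, a contradiction. □

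### C. Proof of Lemma 4

Put $F_\Lambda(z):=\Lambda F(z/\Lambda)$, and let $\varphi:=-\operatorname{Im}F_\Lambda$ on $\mathbb R$. Then $\varphi'(t)=\operatorname{Re}G(t/\Lambda)$ except at one or two points. By Lemma 1, $\varphi$ is continuous and nondecreasing, maps onto $\mathbb R$, and has at most two intervals of constancy.

After adding an imaginary constant to $F_\Lambda$, we may assume that $\varphi(t)=(l+\frac12)\pi$ has a unique solution $t_l$ for every $l\in\mathbb Z$. Define $\psi:=\varphi-l\pi$ on $(t_{l-1},t_l)$, so that $|\psi|\le\pi/2$.

Let $S$ be analytic in $\mathbb H$, with $\operatorname{Re}S(j)=0$ and with imaginary part equal to the Poisson integral of $\psi$. Since $|\operatorname{Im}S|<\pi/2$, the Schwarz–Pick lemma and integration along a hyperbolic geodesic give, for $y=\operatorname{Im}z$,
$$|S'(z)|\le\frac1y,\qquad |\operatorname{Re}S(z)|\le\ln\frac{(1+|z|)^2}y. \tag{14}$$

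Consider $f:=\exp(F_\Lambda+S)$. On $(t_{l-1},t_l)$, the imaginary part of $F_\Lambda+S$ has boundary value $-l\pi$. Near $t_l$, the imaginary part of $F_\Lambda+S-\log(z-t_l)$ is bounded and has boundary value $-(l+1)\pi$ on both sides. By Schwarz reflection, $f$ extends to a real entire function whose zeros are exactly the points $t_l$.

Since $U\le0$, (14) gives
$$|f(z)|\le(1+|z|)^2|y|^{-1}e^{\sigma|y|}.$$
The sub-mean-value inequality for $\ln|f|$ on unit discs replaces the factor $|y|^{-1}$ by a constant.

As $\operatorname{Re}G=\omega$ immediately to the left of zero, $f$ has two zeros $t',t''$ in $[-\Lambda,0]$ for large $\Lambda$. With $q(z):=(z-t')(z-t'')$, we get $f/q\in\mathcal B_\sigma$. For real $t$, define
$$d(t):=\overline{(f/q)(t+j\sqrt\Lambda)}.$$
This function belongs to $\mathcal B_\sigma$ and has no real zeros.

On the line $z=t+j\sqrt\Lambda$,
$$\ln|d(t)|=\Lambda U(z/\Lambda)+\sigma\sqrt\Lambda+\ln|e^{S(z)}/q(z)|.$$
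By (14), the last term is at most $2\ln(2+\Lambda)$ for all $t$, and it is at least $-O(\ln\Lambda)$ for $|t|\le\Lambda$. Lemma 1(b) now gives (a).

On the same line,
$$\overline{\dot d/d}=-jG(z/\Lambda)+S'(z)-q'(z)/q(z).$$
The last two terms are $O(\Lambda^{-1/2})$. Since $G$ maps $\mathbb H$ into a strip of width $\omega$, the Schwarz–Pick lemma also gives
$$\Big|\frac d{dz}G(z/\Lambda)\Big|\le\frac\omega{\pi y}.$$
Cauchy's estimates on discs of radius $\sqrt\Lambda/2$ then show that the first two derivatives of $\dot d/d$ are $O(\Lambda^{-1/2})$. This proves (b). □
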